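# A note on first-order approximation capacities of neural networks

Claude

*Autonomous unpublished manuscript*

## Introduction

Many approximation theorems for Rectified Linear Unit (ReLU)-networks control more than function values. Some bound the error in $W^{1,\infty}$ [Gühring et al., 2020], [Yang et al., 2023], and others produce a network with a prescribed Lipschitz constant [Hong and Kratsios, 2024]. It is natural to ask whether such theorems pass automatically to other activation functions $\sigma$.

For function values alone, the answer is known. [Rossmannek, 2024], building on [Mhaskar and Micchelli, 1992], transfers uniform approximation results from ReLU to most common $\sigma$, at worst doubling width and depth. [Zhang et al., 2024] prove a similar theorem. Both replace each ReLU-neuron by a small $\sigma$-network, and this can make the Lipschitz constant arbitrarily large (Remark 4). The replacement principle of [Li et al., 2026, Lemma 7.1] does cover Sobolev norms. However, it requires the old activation to be approximable in the same norm, which is impossible for ReLU in $W^{1,\infty}$ when $\sigma$ is $C^1$. Sobolev rates for smooth activations have instead been obtained by separate constructions, as in [Gühring and Raslan, 2021] and [De Ryck et al., 2021].

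This note proves the transfer theorem at first order. It applies to piecewise $C^1$ activations that have curvature somewhere and whose derivative behaves at infinity like that of a sigmoid or a rectifier. On a compact convex set with interior, every $W^{1,\infty}$-approximation of a $C^1$ function by a ReLU-network yields one by a $\sigma$-network *with the same error bound*. Lipschitz bounds and monotonicity of each output can be kept exactly. The new architecture does not depend on the accuracy or on the weights. Its depth is that of Rossmannek's theorem plus an absolute constant, and for scalar outputs its width grows by a factor $\mathcal O(d)$, where $d$ is the input dimension. To my knowledge, no such transfer theorem was available.

## Result

A $\sigma$-network with $L\ge1$ hidden layers is a map $A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1$, with affine $A_i$ and with $\sigma$ acting on each coordinate. Its architecture is the list of its layer sizes, and its width is the size of its largest hidden layer. We write $t_+=\mathrm{ReLU}(t)$, $|\cdot|$ for the Euclidean norm and its operator norm, and $C$ for an absolute constant.

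**Assumption 1.** The function $\sigma\colon\mathbb R\to\mathbb R$ is continuous, and it is $C^1$ apart from finitely many points at which $\sigma'$ has finite one-sided limits. At some point $\xi$, the derivative $\sigma''(\xi)$ exists and is non-zero. Moreover, either

(i) $\sigma$ has distinct finite limits at $\pm\infty$ and $t\sigma'(t)\to0$ as $|t|\to\infty$; or

(ii) $\sigma'$ has distinct finite limits at $\pm\infty$.

We put $\kappa=2$ in case (i) and $\kappa=1$ in case (ii).

Case (i) contains the sigmoid, tanh, arctan and softsign. Case (ii) contains softplus, ELU, SELU, GELU, SiLU and Mish. The derivative $D\psi$ of a $\sigma$-network is computed by the chain rule, using the right derivative of $\sigma$ at its corners. This is the true derivative everywhere if $\sigma$ is $C^1$. In general it is the true derivative almost everywhere, because the gradient of a Lipschitz function vanishes almost everywhere on each level set.

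For a continuous piecewise affine map $g$, let

$$\partial_\varepsilon g(x)=\operatorname{conv}\{Dg(y): |y-x|<\varepsilon,\ g\text{ is affine near }y\}.\tag{1}$$

**Proposition 2.** *Let $\sigma$ satisfy Assumption 1. For all $d,n,N,L$, there is an architecture $\mathcal A$ of width at most $Cd(N+n)$ with $\kappa(L+6)+1$ hidden layers that has the following property. Let $\phi\colon\mathbb R^d\to\mathbb R^n$ be a ReLU-network of width at most $N$ with $L$ hidden layers, let $K\subseteq\mathbb R^d$ be compact, and let $\varepsilon>0$. Then some $\sigma$-network $\psi$ with architecture $\mathcal A$ satisfies*

$$|\psi_k(x)-\phi_k(x)|<\varepsilon,\qquad \operatorname{dist}\big(D\psi_k(x),\partial_\varepsilon\phi_k(x)\big)<\varepsilon\qquad(x\in K,\ 1\le k\le n).$$

*If $K$ is convex with non-empty interior, the points $y$ in (1) may be restricted to the interior of $K$.*

Thus $\psi$ has essentially no slopes other than averages of nearby slopes of $\phi$. The averages cannot be avoided: the derivative of a $C^1$ approximation of ReLU must pass through intermediate values.

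In the main theorem, $\|g\|_{W^{1,\infty}(K)}$ is the largest of the numbers $\sup_K|g_k|$ and $\operatorname{ess\,sup}_K|Dg_k|$, $1\le k\le n$.

**Theorem 3.** *Let $\sigma$ satisfy Assumption 1, let $K\subseteq\mathbb R^d$ be compact and convex with non-empty interior, and let $\varepsilon>0$. Suppose a ReLU-network $\phi\colon\mathbb R^d\to\mathbb R^n$ of width $N$ with $L$ hidden layers satisfies one of the following statements.*

*(a) $\|f-\phi\|_{W^{1,\infty}(K)}<\varepsilon$, where $f\in C^1(\mathbb R^d,\mathbb R^n)$.*

*(b) $\|f-\phi\|_{W^{1,p}(K)}<\varepsilon$, where $f\in W^{1,p}(K,\mathbb R^n)$ and $1\le p<\infty$.*

*(c) $\sup_K|f-\phi|<\varepsilon$, and $D\phi_k\in Q_k$ almost everywhere on $K$ for each $k$, where $f$ is continuous and the $Q_k\subseteq\mathbb R^d$ are convex sets with non-empty interior.*

*Then the same statement holds for a $\sigma$-network $\psi$ of width at most $Cd(N+n)$, with $2L+13$ hidden layers in case (i) and $L+7$ hidden layers in case (ii).*

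Taking for $Q_k$ a ball of a dual norm preserves the Lipschitz constant of $\phi_k$ with respect to any given norm on $\mathbb R^d$. Taking the positive orthant preserves monotonicity in all variables. In fixed dimension, the size of $\psi$ is of the same order as that of $\phi$, so rates stated in terms of width and depth carry over unchanged.

Compared with [Rossmannek, 2024], the price of the stronger conclusion is the additional regularity of $\sigma$ and the factor $d$. I do not know whether this factor is necessary. As in that work, the weights of $\psi$ are not bounded uniformly in the accuracy.

**Remark 4.** Substituting one smooth approximation of ReLU for every neuron cannot prove Proposition 2. Let $v=\mathrm{ReLU}(x)-\mathrm{ReLU}(0)$ and $M>0$. The network with outputs

$$M\,\mathrm{ReLU}(-v)\qquad\text{and}\qquad M\big(\mathrm{ReLU}(v+1)-\mathrm{ReLU}(v)-1\big)$$

vanishes identically. Replace ReLU throughout by any $C^1$ function $r$ with $r'\ge3/4$ on $[1/2,3/2]$.

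If $|r'(0)|\ge1/2$, the first output has slope of modulus at least $M/4$ at $0$. Otherwise, let $x_0$ be a point of least modulus with $|r'(x_0)|=1/2$. Then $|x_0|<1/2$ and $|v(x_0)|\le|x_0|/2$. Hence $|r'(v)|\le1/2$ and $r'(v+1)\ge3/4$ at $x_0$, and the second output has slope of modulus at least $M/8$ there. This holds however close $r$ is to ReLU.

Proposition 2 treats the rows of the Jacobian separately. The whole Jacobian can be controlled up to a relative error $\delta$, at an additional cost that does not depend on $N$, $L$ or $\varepsilon$.

**Proposition 5.** *Let $\delta\in(0,1)$. Proposition 2 remains true, with width at most $Cd(N+n+1/\delta)$ and at most $\kappa L+Cd$ hidden layers, if its derivative bound is replaced by*

$$\operatorname{dist}\big(D\psi(x),\partial_\varepsilon\phi(x)\big)<\varepsilon+\delta\operatorname{diam}\partial_\varepsilon\phi(x).$$

*In particular, on a compact convex $K$ with non-empty interior, the Euclidean Lipschitz constants satisfy $\operatorname{Lip}(\psi)\le(1+2\delta)\operatorname{Lip}(\phi)+\varepsilon$.*

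*Proof.* We first prove Proposition 2. The plan is to extrapolate $\phi$ linearly at $d+1$ widely separated scales. A small network tests whether an extrapolation has a true slope of $\phi$. At every point, one scale passes the test and is also very accurate. We then blend the extrapolations so that only tested slopes contribute to the derivative, up to a small error.

*Step 1: building blocks.* Call a $C^1$ map *attainable* if $\sigma$-networks of one architecture converge to it locally uniformly, together with their derivatives. By the chain rule, compositions of attainable maps are attainable, by stacking the architectures. Choose a point $\zeta$ at which $\sigma'$ is continuous and non-zero. As $h\to0$,

$$\frac{\sigma(\zeta+ht)-\sigma(\zeta)}{h\sigma'(\zeta)}\to t,\qquad \frac{\sigma(\xi+ht)+\sigma(\xi-ht)-2\sigma(\xi)}{h^2\sigma''(\xi)}\to t^2 .$$

Differentiating shows that both limits hold in the required sense. So the identity and, by polarization, the product are attainable with one hidden layer of at most four neurons.

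For $\nu\in\mathbb N$, consider in cases (i) and (ii), respectively, the functions

$$t\cdot\frac{\sigma(\nu t)-\sigma(-\infty)}{\sigma(\infty)-\sigma(-\infty)}\qquad\text{and}\qquad\frac{\nu^{-1}\sigma(\nu t)-\sigma'(-\infty)\,t}{\sigma'(\infty)-\sigma'(-\infty)}.$$

Their values at $0$ tend to $0$. By Assumption 1, their derivatives are uniformly bounded and converge to $\mathbf 1_{t>0}$ locally uniformly away from $0$. For each $\nu$, replace the identity and the product in these formulas by sufficiently accurate networks. This gives $\sigma$-networks $r_\nu$ with $\kappa$ hidden layers and width at most four, and a constant $B\ge1$, such that

$$r_\nu\to\mathrm{ReLU}\ \text{ on }\mathbb R,\qquad r_\nu'\to\mathbf 1_{t>0}\ \text{ on }\mathbb R\setminus\{0\},\qquad |r_\nu'|\le B\ \text{ on }[-\nu,\nu],\tag{2}$$

where both limits are locally uniform. It follows that $t\,r_\nu(t)\to t_+^2$ locally uniformly, together with the derivative. Hence $t_+^2$ is attainable with $\kappa+1$ hidden layers and bounded width.

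*Step 2: formal derivatives.* Let $Z$ be a ReLU-network. A *formal derivative* of $Z$ at $x$ is a matrix obtained from the chain rule by giving each neuron a slope. This slope is $1$ if the neuron's input at $x$ is positive, $0$ if it is negative, and any number in $[-B,B]$ if it is zero. If $\Psi$ is attainable, the formal derivatives of $F=\Psi\circ Z$ at $x$ are the matrices $D\Psi(Z(x))J$, where $J$ is a formal derivative of $Z$ at $x$.

Let $Z_\nu$ arise from $Z$ by replacing ReLU with $r_\nu$. Let $\Psi_\nu$ be $\sigma$-networks attaining $\Psi$, and put $\psi_\nu=\Psi_\nu\circ Z_\nu$. By induction over the layers, all neuron inputs of $Z_\nu$ converge uniformly on $K$ to those of $Z$. In particular, $\psi_\nu\to F$ uniformly on $K$.

Suppose $x_\nu\to x$ in $K$ along a sequence of indices. By (2), the slopes of the finitely many blocks $r_\nu$ converge along a subsequence to slopes allowed at $x$. Along that subsequence, $D\psi_\nu(x_\nu)$ converges to a formal derivative of $F$ at $x$. Also, $\partial_{\varepsilon/2}\phi_k(x)\subseteq\partial_\varepsilon\phi_k(x_\nu)$ for large $\nu$.

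By compactness of $K$, it therefore suffices to construct $F=\Psi\circ Z$ with the following property: for every $x\in K$, we have $|F_k(x)-\phi_k(x)|\le\varepsilon/2$, and every formal derivative of $F_k$ at $x$ is within $\varepsilon/2$ of $\partial_{\varepsilon/2}\phi_k(x)$.

*Step 3: a test for true slopes.* Let $z_i\colon\mathbb R^d\to\mathbb R$ be the inputs of the hidden neurons of $\phi$. Let $\mathcal G$ be the finite set of affine functions that arise from some $z_i$ when each earlier ReLU is replaced by either zero or the identity. Let $\mathcal H$ consist of the non-constant members of $\mathcal G$. If $\mathcal H$ is empty, then $\phi$ is constant and there is nothing to prove. Otherwise, fix a unit vector $u$ with

$$c:=\min_{h\in\mathcal H}|Dh\,u|>0.$$

From now on, implied constants may depend on $\phi$, $u$ and $B$. They do not depend on $x$, on the choice of slopes, or on the parameters $R$ and $\eta$ below.

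For $R>0$, put $\alpha_i=z_i(x+Ru)$ and $\gamma_i=z_i(x+2Ru)$, and define

$$\ell(x)=2\phi(x+Ru)-\phi(x+2Ru),\qquad E(x)=\sum_i\big(2|\alpha_i-\gamma_i|-|\alpha_i+\gamma_i|\big)_+ .$$

On $K$, the pair $(\ell,E)$ is computed by a ReLU-network with $L+1$ hidden layers and width at most $7N+n+1$, as follows. Run two copies of $\phi$. Next to neuron $i$, place four neurons for the two absolute values, and compute the $i$-th summand one layer later. One further neuron per layer accumulates the sum. Pass each coordinate of $\ell$ through the last layer with a bias so large that the neuron's input is positive on $K$. Such a neuron does not alter formal derivatives.

Only the biases of this network depend on $R$. Hence all formal derivatives of $\ell$ and $E$ are $\mathcal O(1)$. We claim that, for $x\in K$,

$$E(x)<cR\quad\Longrightarrow\quad\text{every formal derivative of $\ell$ at $x$ lies in }\partial_{2R}\phi(x).\tag{3}$$

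Let $I$ be the segment from $x+Ru$ to $x+2Ru$. We show by induction over the layers that, near $I$, each $z_i$ equals some $g\in\mathcal G$ and $(z_i)_+$ equals $0$ or $g$. We also show that the formal derivatives of $z_i$ and $(z_i)_+$ at both endpoints are the true ones.

The assertions about $z_i$ follow from the previous layer. If $g$ is constant, then $(z_i)_+$ is constant near $I$, and its formal derivative is zero whatever slope is chosen. If $g\in\mathcal H$, then $|\alpha_i-\gamma_i|\ge cR$. Were $\alpha_i\gamma_i\le0$, we would have $|\alpha_i+\gamma_i|\le|\alpha_i-\gamma_i|$, and so $E(x)\ge cR$. Thus $g$ has a fixed strict sign near $I$, which completes the induction.

Consequently, $\phi$ is affine near $I$ with some derivative $A$, and every formal derivative of $\ell$ equals $2A-A=A$. This proves (3).

*Step 4: every point has a good scale.* For small $\eta>0$ and $j=0,\dots,d$, put

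$$R_j=\eta^{4(d-j)+2},\qquad s_j=\eta R_j.$$

Write $\ell_j$ and $E_j$ for the functions of Step 3 with $R=R_j$. Call $j$ *good at $x$* if no $h\in\mathcal H$ satisfies $\eta^2R_j<|h(x)|\le R_j/\eta$.

For all sufficiently small $\eta$, every $x$ has a good index. Suppose not, and choose an offending $h_j$ for each $j$. The $d+1$ non-zero vectors $Dh_j$ are linearly dependent. Take the least $j$ for which $Dh_j$ lies in the span of its predecessors. Then $j\ge1$ and

$$h_j=\mu+\sum_{i<j}\lambda_ih_i .$$

The coefficients are determined by $h_0,\dots,h_j$, so they come from a finite set depending only on $\mathcal H$. Since all $|h_i(x)|\le\eta$, we get $\mu=\mathcal O(\eta)$, and therefore $\mu=0$. But then $|h_j(x)|=\mathcal O(R_{j-1}/\eta)=\mathcal O(\eta^3R_j)$, a contradiction.

Next, still for small $\eta$, we show that

$$j\text{ good at }x\quad\Longrightarrow\quad E_j(x)=0\ \text{ and }\ |\ell_j(x)-\phi(x)|=\mathcal O(\eta^2R_j).\tag{4}$$

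Write $R=R_j$. Each $h\in\mathcal H$ has $|h(x)|\le\eta^2R$ or $|h(x)|>R/\eta$. In both cases, $h$ has no zero on the segment

$$\{x+tu:\ 2\eta^2R/c\le t\le2R\}.$$

By induction over the layers, each $z_i$ agrees on this segment with a member $g$ of $\mathcal G$, and $\phi$ is affine on it. Now $\ell_j(x)$ is the value at $t=0$ of the affine extension of $t\mapsto\phi(x+tu)$ from this segment. Since $\phi$ is Lipschitz, the estimate in (4) follows.

If $g$ is constant, the $i$-th summand of $E_j(x)$ is zero. Otherwise,

$$|\alpha_i-\gamma_i|=R\,|Dg\,u|,\qquad|\alpha_i+\gamma_i|=|2g(x)+3R\,Dg\,u|.$$

The second number is at least twice the first, both when $|g(x)|\le\eta^2R$ and when $|g(x)|>R/\eta$. So the summand is again zero, and (4) holds.

*Step 5: blending.* We treat one output coordinate at a time and suppress its index. For $j=1,\dots,d$, define

$$t_j=\frac{\ell_j-\ell_0}{s_j},\qquad a_j=\Big(2-\frac{2E_j}{cR_j}\Big)_+,\qquad\theta_j=(a_j-|t_j|)_+,$$

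$$m_j=\Big(1-\sum_{i>j}\theta_i\Big)_+,\qquad b_j=(a_j-m_j)_+ .$$

Define $m_0$ by the same formula, and note that $m_d=1$ and $0\le b_j\le a_j\le2$.

Four more ReLU-layers compute, in turn, the $a_j$ and $|t_j|$, the $\theta_j$, the $m_j$ and the $b_j$. They also pass on the $a_j$ and, with large biases, the $\ell_j$. Let $Z$ be the resulting network with outputs $\ell_0,t_j,a_j,b_j$.

The formal derivatives of $a_j$ and $\theta_j$ are $\mathcal O(1/R_j)$ and $\mathcal O(1/s_j)$, respectively. For $j<d$, those of $m_j$ are $\mathcal O(1/s_{j+1})$. As $s_{j+1}\ge R_j$, those of $b_j$ are $\mathcal O(1/R_j)$.

Consider the $C^1$ function

$$P(t,a)=\tfrac12\big[(t+a)_+^2-2t_+^2+(t-a)_+^2-a^2\big].$$

For $0\le a\le2$, it satisfies $\partial_tP=(a-|t|)_+$, $|\partial_aP|\le2$ and $|P|\le2$. Set

$$F=\ell_0+\sum_{j=1}^ds_j\big[P(t_j,a_j)-P(t_j,b_j)\big].$$

By Step 1, $F=\Psi\circ Z$ with $\Psi$ attainable. Since $\ell_0=\phi+\mathcal O(R_0)$, we have $F=\phi+\mathcal O(\eta)$ on $K$.

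Fix $x\in K$ and a choice of slopes, and denote the corresponding formal derivatives by $\widetilde D$. For $j\ge1$, put

$$\omega_j:=\partial_tP(t_j,a_j)-\partial_tP(t_j,b_j)=\theta_j-(\theta_j-m_j)_+=\min(\theta_j,m_j)=m_j-m_{j-1},$$

and put $\omega_0=m_0$. These numbers are non-negative and sum to $m_d=1$. In the chain rule for $F$, the terms containing $\widetilde Da_j$ or $\widetilde Db_j$ are $\mathcal O(s_j/R_j)=\mathcal O(\eta)$. Hence

$$\widetilde DF=\widetilde D\ell_0+\sum_{j=1}^d\omega_j\big(\widetilde D\ell_j-\widetilde D\ell_0\big)+\mathcal O(\eta)=\sum_{j=0}^d\omega_j\,\widetilde D\ell_j+\mathcal O(\eta).\tag{5}$$

We check that $\omega_j>0$ implies $E_j(x)<cR_j$. For $j\ge1$, this follows from $\omega_j\le a_j$. Suppose $\omega_0>0$, so that every $\theta_j<1$. If some $j\ge1$ were good, then (4) would give $a_j=2$ and

$$|t_j|=\mathcal O\big((\eta^2R_j+R_0)/s_j\big)=\mathcal O(\eta).$$

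This forces $\theta_j\ge1$ for small $\eta$, which is impossible. So the index $0$ is good, and $E_0(x)=0$ by (4).

By (3), the last sum in (5) is therefore a convex combination of elements of $\partial_{2\eta^2}\phi(x)$. For small $\eta$, the map $F$ has the property required in Step 2.

*Step 6: size and convex domains.* For all $n$ outputs together, $Z$ has $L+5$ hidden layers and width at most a constant multiple of $d(N+n)$. The map $\Psi$ is attainable with $\kappa+1$ hidden layers and width at most a constant multiple of $dn$. Thus $\psi_\nu$ has $\kappa(L+6)+1$ hidden layers and the stated width. After padding with unused neurons, its architecture depends only on $d,n,N,L$ and $\kappa$.

Now let $K$ be convex with an interior point $x_*$. For small $\rho>0$, put

$$Tx=x_*+(1-\rho)(x-x_*),\qquad\phi^\rho=(1-\rho)^{-1}\phi\circ T.$$

The network $\phi^\rho$ has the architecture of $\phi$, satisfies $D\phi^\rho(y)=D\phi(Ty)$, and tends to $\phi$ uniformly on $K$ as $\rho\to0$. Moreover, $T$ maps a neighbourhood of $K$ into the interior of $K$. Fix $\rho$ small and apply what we have proved to $\phi^\rho$ with a sufficiently small tolerance. This gives the last assertion of Proposition 2.

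*Step 7: proof of Theorem 3.* We use that last assertion with a tolerance $\tau\to0$.

For (a), let $\varepsilon'=\|f-\phi\|_{W^{1,\infty}(K)}<\varepsilon$. If $\phi_k$ is affine near an interior point $y$ of $K$, then $|D\phi_k(y)-Df_k(y)|\le\varepsilon'$. Let $\varpi$ be a modulus of continuity of $Df$ on $K$. By convexity of balls,

$$|D\psi_k(x)-Df_k(x)|\le\varepsilon'+\varpi(\tau)+\tau\qquad(x\in K).$$

Also $|\psi_k-f_k|\le\varepsilon'+\tau$ on $K$. Both bounds are below $\varepsilon$ for small $\tau$.

For (b), the derivatives $D\psi$ remain bounded as $\tau\to0$. They converge to $D\phi$ at each interior point near which $\phi$ is affine, hence almost everywhere. Dominated convergence gives $\psi\to\phi$ in $W^{1,p}(K)$.

For (c), choose $\varrho>0$ and $q_k$ such that $Q_k$ contains the ball of radius $\varrho$ about $q_k$. For small $\rho>0$, the map with components $(1-\rho)\phi_k(x)+\rho\,q_k\cdot x$ is still at uniform distance less than $\varepsilon$ from $f$. On $K$, it is a ReLU-network of width $N+n$ with $L$ hidden layers. Its slopes lie in the convex sets $(1-\rho)Q_k+\rho q_k$, whose $\rho\varrho$-neighbourhoods lie in $Q_k$. Apply Proposition 2 to this network with a sufficiently small $\tau<\rho\varrho$.

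*Step 8: proof of Proposition 5.* We keep Steps 1 to 4 and change the blending. The function

$$\beta(t)=1-2t_+^2+4(t-\tfrac12)_+^2-2(t-1)_+^2$$

is attainable. It decreases from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$, and $|\beta'|\le2$. Let $M=\lceil16d/\delta\rceil$ and

$$w(v)=\frac1M\sum_{i=0}^{M-1}\beta\big(2^{-i}|v|^2-1\big),\qquad v\in\mathbb R^n.$$

Then $0\le w\le1$, the function $w$ has compact support, and $w=1$ on the unit ball. At any point, at most one summand has non-zero derivative, so $|v|\,|Dw(v)|\le8/M$. Implied constants may now depend on $M$.

Starting from the vector $F_0=\ell_0$, define for $j=1,\dots,d$

$$v_j=\frac{\ell_j-F_{j-1}}{s_j},\qquad\beta_j=\beta\Big(\frac{E_j}{cR_j}\Big),\qquad F_j=F_{j-1}+s_j\beta_j\,w(v_j)\,v_j .$$

The map $F_d$ is an attainable function of the $\ell_j$ and $E_j$. Each stage needs a bounded number of layers and width at most a constant multiple of $dn+M$. This gives the stated size. By induction, $F_j=\phi+\mathcal O(R_j)$, and the chain rule gives

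$$\widetilde DF_j=\widetilde DF_{j-1}+\beta_j\big(w(v_j)\,\mathrm{Id}+v_j\,Dw(v_j)\big)\big(\widetilde D\ell_j-\widetilde DF_{j-1}\big)+\mathcal O(\eta).\tag{6}$$

Fix $x\in K$. Let $\Delta$ be the diameter of $\partial_{2\eta^2}\phi(x)$, and let $\Delta_j$ be the distance from $\widetilde DF_j$ to this set.

At a good index $j$, we have $\Delta_j=\mathcal O(\eta)$. For $j=0$, this follows from (3) and (4). For $j\ge1$, (4) gives $\beta_j=1$ and $v_j=\mathcal O(\eta)$. So (6) reduces to $\widetilde DF_j=\widetilde D\ell_j+\mathcal O(\eta)$, and (3) applies.

At every later index, either $\beta_j=0$, or (3) places $\widetilde D\ell_j$ in $\partial_{2\eta^2}\phi(x)$. In both cases, (6) and convexity yield

$$\Delta_j\le\Delta_{j-1}+\frac8M(\Delta+\Delta_{j-1})+\mathcal O(\eta).$$

Hence

$$\Delta_d\le\big((1+8/M)^d-1\big)\Delta+\mathcal O(\eta)\le\delta\Delta+\mathcal O(\eta).$$

The compactness argument of Step 2 and the contraction of Step 6 apply as before, since enlarging the set (1) can only increase its diameter. Finally, when $y$ is restricted to the interior of $K$, the elements of this set have norm at most $\operatorname{Lip}(\phi)$, so its diameter is at most $2\operatorname{Lip}(\phi)$. This gives the Lipschitz bound. ∎

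## Acknowledgments

Several ingredients come from earlier work. The difference quotients in Step 1 are classical, and approximations of ReLU of the kind used there appear in [Zhang et al., 2024] and [Rossmannek, 2024]. Smooth approximation with control on nearby gradients, without regard to network size, is studied in [Czarnecki and Rifford, 2006]. The spurious derivatives that the chain rule produces at kinks are analysed in [Bolte and Pauwels, 2021]. A generic direction is used to find a true subgradient in [Kakade and Lee, 2018], and shifted copies of a network are used to remove an exceptional region in [Lu et al., 2021]. The function $w$ in Step 8 is a version of the standard logarithmic cutoff.
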